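# Comparisons Nearly Match Exact Evaluations for High-Dimensional Nonsmooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A comparison oracle reports which of two points has the larger function value. For smooth functions, such an oracle is known to attain several of the rates of methods that see function values. We show that smoothness is not needed. For every $G$-Lipschitz $f\colon\mathbb R^n\to\mathbb R$ with initial gap at most $\Delta$, our algorithm outputs a $(\delta,\epsilon)$-Goldstein stationary point with probability $2/3$ using $O(n\Delta G^2/(\delta\epsilon^3))$ exact comparisons. This equals the best known high-dimensional rate with function values, with no logarithmic loss. The algorithm compares points whose distance can be exponentially small. We also prove that the rate is optimal up to logarithmic factors, even for randomized algorithms that see exact function values. The lower bound holds when $\Delta/(\delta\epsilon)$ exceeds a constant, $G/\epsilon$ exceeds a polylogarithm of $\Delta/(\delta\epsilon)$, and $n$ exceeds a polynomial in $G/\epsilon$. In this regime, a one-bit comparison is as useful as an exact real value, up to logarithmic factors.

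## 1 Introduction

Preference feedback and direct search lead to optimization problems in which function values can be compared but not observed. The *comparison oracle* of $f\colon\mathbb R^n\to\mathbb R$ is

$$O_f^{\rm Comp}(\mathbf x,\mathbf y)=\begin{cases}1&\text{if } f(\mathbf x)\ge f(\mathbf y),\\-1&\text{if } f(\mathbf x)\le f(\mathbf y),\end{cases}\tag{1}$$

with ties resolved arbitrarily. Zhang & Li (2024) argued that this oracle is all one needs to optimize smooth functions. Their algorithms read gradient directions from comparisons of nearby points, and each step relies on a Lipschitz gradient. Many objectives in machine learning, including losses of ReLU networks, are neither smooth nor convex.

In this paper we assume only that $f$ is $G$-Lipschitz and $f(\mathbf 0)-\inf f\le\Delta$. The standard goal for this class (Goldstein, 1977; Zhang et al., 2020) is defined through the Clarke subdifferential $\partial f$:

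- The *Goldstein subdifferential* is $\partial_\delta f(\mathbf x):=\operatorname{conv}\bigcup_{\|\mathbf y-\mathbf x\|\le\delta}\partial f(\mathbf y)$.
- A point $\mathbf x$ is *$(\delta,\epsilon)$-stationary* if $\partial_\delta f(\mathbf x)$ contains a vector of norm at most $\epsilon$.

We prove two results, both for success probability $2/3$:

- In every dimension, Theorem 1 outputs a $(\delta,\epsilon)$-stationary point using $O(n\Delta G^2/(\delta\epsilon^3))$ comparisons.
- Theorem 2 shows that $\tilde\Omega(n\Delta G^2/(\delta\epsilon^3))$ queries are necessary even with exact function values. It assumes $\Delta/(\delta\epsilon)\ge C$, $G/\epsilon\ge C\log^3(\Delta/(\delta\epsilon))$ and $n\ge(G/\epsilon)^C$ for an absolute constant $C$.

Two values determine a comparison. Hence, in the regime of Theorem 2, **the comparison complexity and the evaluation complexity are both $\tilde\Theta(n\Delta G^2/(\delta\epsilon^3))$**.

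For fixed $G$ and $\Delta$, Zhang et al. (2020) and Davis et al. (2022) gave first-order methods with complexity $\tilde O(\delta^{-1}\epsilon^{-3})$, and Cutkosky et al. (2023) attained this rate with stochastic gradients. With function values, Lin et al. (2022) obtained $O(n^{3/2}\delta^{-1}\epsilon^{-4})$. This was improved to $O(n^{3/2}\delta^{-1}\epsilon^{-3})$ by Chen et al. (2023) and to $O(n\delta^{-1}\epsilon^{-3})$ by Kornowski & Shamir (2024). These zeroth-order methods use the magnitudes of value differences.

Known rates for exact comparisons assume smoothness or convexity (Bergou et al., 2020; Zhang & Li, 2024; Wang et al., 2026; Richtárik & Mahran, 2026). The closest work on nonsmooth nonconvex functions is by Chayti et al. (2026). Their comparisons are random, with a probability that depends smoothly on the value gap, so the gap can be estimated. The oracle (1) carries no such information. To our knowledge, Theorem 1 is the first rate for (1) on general Lipschitz functions.

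As for lower bounds, Kornowski (2026) proved $\Omega(\delta^{-1}\epsilon^{-3})$ for noiseless first-order oracles, without a factor of $n$. Nonconvex bounds that combine dimension and accuracy have been proved for stochastic evaluations (Zhang et al., 2026b; Xia & Yuan, 2026). Bounds for exact evaluations have been proved for convex minimization (Kerger, 2026; Zhang et al., 2026a). To our knowledge, Theorem 2 is the first to show that the rate of Kornowski & Shamir (2024) is near-optimal without noise.

**Techniques.** The upper bound faces two obstacles. First, no fixed scale makes every Lipschitz function look linear. We probe at a random scale, and a martingale argument shows that most scales work. This is a form of quantitative differentiation (Dorronsoro, 1985).

Second, nonsmooth methods average gradients from different points, and we see only their directions. Following Cutkosky et al. (2023), we learn the step online from random points along it. We estimate directions by signs as in Saha et al. (2021). The new ingredient is to update only when a *Cauchy* perturbation of the current step fails to descend. The Cauchy tail weights each gradient roughly by the inverse of its correlation with the step, which compensates for its unknown norm (Lemma 3).

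The lower bound hides a chain of random directions, as in Carmon et al. (2020), using cones similar to those of Kornowski & Shamir (2022). We arrange the directions in a binary indexed tree (Fenwick, 1994), so that they can share coordinates while the function stays Lipschitz. Each direction is then masked by a fixed function that acts like fresh noise. The mask is the play operator from the theory of hysteresis (Krasnosel'skii & Pokrovskii, 1989). Conditioning on its values and their certificates preserves independence. This permits an argument in the style of communication bounds for mean estimation (Barnes et al., 2020).

**Open questions.**

- Algorithm 2 uses distances as small as $\delta\cdot2^{-\mathrm{poly}(nG/\epsilon)}$. Is the same rate possible when comparisons of nearly equal values may be wrong?
- What are the two complexities when $n$ is small relative to $G/\epsilon$?

**Notations.** Bold letters are vectors, $\|\cdot\|$ is the Euclidean norm, and $[N]:=\{1,\dots,N\}$. We write $\Pi_{\mathcal K}$ for the projection onto a convex set $\mathcal K$ and $\mathbb B$ for the unit ball. A *Cauchy vector* is $\boldsymbol\xi=\mathbf Z/|Z_0|$ for independent $\mathbf Z\sim\mathcal N(0,I_n)$ and $Z_0\sim\mathcal N(0,1)$. Its inner product with any unit vector is standard Cauchy, and $\Pr[\|\boldsymbol\xi\|>R]\le\sqrt n/R$.

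## 2 Directional Preference without Smoothness

We first show that a comparison of two nearby points reveals the approximate sign of a directional derivative of a smoothing of $f$. In this section $G=1$.

Fix $\eta\in(0,1/2]$, and let $M=\lceil\eta^{-2}\rceil$ and $\rho_j=\delta\eta^{2j}$. For independent $\mathbf U_1,\dots,\mathbf U_M$ uniform in $\mathbb B$, define

$$f_j(\mathbf x):=\mathbb E f\Big(\mathbf x+\sum_{j<i\le M}\rho_i\mathbf U_i\Big),\qquad 0\le j\le M.$$

Each $f_j$ is 1-Lipschitz, and $|f_j-f|\le2\rho_{j+1}$.

**Algorithm 1:** Probe($\mathbf p$)

1. Draw $j$ uniformly from $[M]$, and draw $\mathbf U_1,\dots,\mathbf U_j$.
2. **Return** $\mathbf y=\mathbf p+\sum_{i\le j}\rho_i\mathbf U_i$ and $r=\eta\rho_j$.

**Lemma 1.** *There is a vector $\mathbf g$, determined by the randomness of Algorithm 1, such that $\mathbf g\in\partial_{\delta/2}f(\mathbf p)$ and $\mathbb E\mathbf g=\nabla f_0(\mathbf p)$. For every unit vector $\mathbf e$ independent of that randomness,*

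$$\mathbb E\left|\frac{f(\mathbf y+r\mathbf e)-f(\mathbf y)}r-\langle\mathbf g,\mathbf e\rangle\right|\le7n\eta .$$

*Proof.* Let $\mathbf y_i=\mathbf p+\sum_{k\le i}\rho_k\mathbf U_k$ and

$$\mathbf g_i:=\nabla f_i(\mathbf y_i)=\mathbb E[\nabla f(\mathbf y_M)\mid\mathbf U_1,\dots,\mathbf U_i].$$

These exist almost surely by Rademacher's theorem. Take $\mathbf g=\mathbf g_{j-1}$. Since $\|\mathbf y_M-\mathbf p\|\le\delta/2$, the first two claims hold.

The martingale $(\mathbf g_i)$ stays in $\mathbb B$, so $\sum_i\mathbb E\|\mathbf g_i-\mathbf g_{i-1}\|^2\le1$. Averaging over $j$ gives $\mathbb E\|\nabla f_j(\mathbf y)-\mathbf g\|\le\eta$.

Given $j$ and $\mathbf y_{j-1}$, the point $\mathbf y$ is uniform in a ball of radius $\rho_j$. A shift of length at most $r$ changes this law by at most $1-(1-\eta)^n\le n\eta$ in total variation. Thus

$$\mathbb E\|\nabla f_j(\mathbf y+sr\mathbf e)-\mathbf g\|\le\eta+2n\eta\qquad\text{for all }s\in[0,1].$$

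Integrating over $s$ gives the same bound for the difference quotient of $f_j$. Replacing $f_j$ by $f$ adds at most $4\rho_{j+1}/r=4\eta$. □

## 3 Nonsmooth Nonconvex Optimization by Comparisons

**Problem 1** (Goldstein stationary point computation)**.** *We are given $G,\Delta,\delta,\epsilon>0$ with $\epsilon\le G$ and $\delta\epsilon\le\Delta$, and oracle access to a $G$-Lipschitz $f\colon\mathbb R^n\to\mathbb R$ with $f(\mathbf 0)-\inf f\le\Delta$. The goal is to output a $(\delta,\epsilon)$-stationary point of $f$.*

If either inequality on the parameters fails, the origin is already a solution.

**Algorithm 2:** Comparison-based Cauchy Perceptron

1. Set $\bar\epsilon=\epsilon/G$, $q=\bar\epsilon/(400\sqrt n)$, $\eta=q^9$, $T=\lceil2304n/\bar\epsilon^2\rceil$, $R=\lceil72\Delta/(\delta\epsilon)\rceil$ and $\mathbf x_1=\mathbf 0$.
2. **For** $s=1,\dots,R$:
   - Set $\mathbf v_1=\mathbf 0$. **For** $t=1,\dots,T$:
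     - Draw $\beta$ uniformly from $[0,1]$, and let $(\mathbf y,r)=$ Probe$(\mathbf x_s-\beta\delta\mathbf v_t/2)$.
     - Draw a Cauchy vector $\boldsymbol\xi$ and a uniform unit vector $\mathbf z$. Let $\mathbf e=(\mathbf v_t+\bar\epsilon\boldsymbol\xi)/\|\mathbf v_t+\bar\epsilon\boldsymbol\xi\|$.
     - If $O_f^{\rm Comp}(\mathbf y+r\mathbf e,\mathbf y)=1$, set $\mathbf d_t=\mathbf 0$. Otherwise set $\mathbf d_t=O_f^{\rm Comp}(\mathbf y+r\mathbf z,\mathbf y)\,\mathbf z$.
     - Set $\mathbf v_{t+1}=\Pi_{\mathbb B}(\mathbf v_t+\mathbf d_t/\sqrt T)$.
   - Let $\mathbf x_{s+1}$ have the least value among $\mathbf x_s$ and the points $\mathbf x_s-\delta\mathbf v_t/2$, $t\in[T]$.
3. **Return** $\mathbf x_s$ for a uniformly random $s\in[R]$.

**Theorem 1.** *With probability at least $2/3$, Algorithm 2 solves Problem 1 using $O(n\Delta G^2/(\delta\epsilon^3))$ queries to the oracle (1).*

The next lemma bounds the progress of one round.

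**Lemma 2.** *If $\mathbf x_s$ is not $(\delta,\epsilon)$-stationary, then $\mathbb E[f(\mathbf x_s)-f(\mathbf x_{s+1})\mid\mathbf x_s]\ge\delta\epsilon/24$.*

*Proof of Theorem 1.* The values $f(\mathbf x_s)$ never increase, and they fall by at most $\Delta$ in total. By Lemma 2, the expected number of nonstationary points among $\mathbf x_1,\dots,\mathbf x_R$ is at most $24\Delta/(\delta\epsilon)\le R/3$. The algorithm makes at most $3TR$ comparisons. □

The proof of Lemma 2 is in Appendix A. It rests on the following inequality, which holds whatever the gradient norm $h$ is.

**Lemma 3.** *Let $\psi(a):=\frac12-\frac1\pi\arctan(a/\epsilon)$. If $0<h\le1$ and $hb\ge\epsilon$, then for every real $a$,*

$$ha+2\psi(a)(b-a)\ge\epsilon/3 .$$

*Proof.* We have $b\ge\epsilon$, and $\psi$ is decreasing. For $a>0$, $\psi(a)=\frac1\pi\arctan(\epsilon/a)\le\epsilon/(\pi a)$.

- If $a\ge b$, the left side is at least $\epsilon-2\epsilon/\pi$.
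- If $b/2\le a<b$, it is at least $ha\ge\epsilon/2$.
- If $0\le a<b/2$, it is at least $b\psi(b/2)=\frac b\pi\arctan(2\epsilon/b)$. This increases with $b$, so it is at least $\frac\epsilon\pi\arctan2$.
- If $a<0$, then $\psi(a)\ge1/2$, and it is at least $a+(b-a)\ge\epsilon$.

Each bound exceeds $\epsilon/3$. □

## 4 A Lower Bound for Exact Evaluations

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that*

$$\frac\Delta{\delta\epsilon}\ge C,\qquad\frac G\epsilon\ge C\log^3\frac\Delta{\delta\epsilon},\qquad n\ge\Big(\frac G\epsilon\Big)^C .$$

*Consider a randomized algorithm that queries exact values of $f$ at arbitrary points and solves Problem 1 with probability at least $2/3$ on every instance. Its worst-case number of queries is at least*

$$\frac{n\Delta G^2}{\delta\epsilon^3}\cdot\frac1{C\log^{14}(\Delta/(\delta\epsilon))\log(G/\epsilon)} .$$

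The construction has two free parameters, an integer $J\ge1$ and $\theta\in(0,1]$. With a small absolute constant $c_0>0$, set

$$m=\lfloor n/J\rfloor,\quad N=2^{J-1},\quad S=25J,\quad\gamma=\frac1{120J^2},\quad\alpha=c_0\gamma^2,\quad c=\alpha\theta,$$

$$B=\lceil(c\theta)^{-2}\rceil,\quad D=4B^2,\quad K=BD,\quad\tau=\frac c{10JK}.$$

Throughout, we assume

$$m\ge(2J/\theta)^{C_0}\tag{2}$$

for a sufficiently large absolute constant $C_0$. Thus $m$ dominates any fixed polynomial in $J$, $K$ and $1/\tau$.

### 4.1 A Lipschitz chain

Split $\mathbf x$ into *registers* $\mathbf y_0,\dots,\mathbf y_{J-1}\in\mathbb R^m$, ignoring leftover coordinates. The *level* $\nu(i)$ of $i\in[N]$ is the exponent of 2 in $i$. Let $I_i:=\{i-2^{\nu(i)}+1,\dots,i\}$. Intervals of the same level are disjoint.

Let $\sigma(s):=\int_0^s\Pi_{[0,1]}(t)\,dt$. Let $\omega(\mathbf y)$ equal $(1+\|\mathbf y\|^2)/2$ on the unit ball and $\|\mathbf y\|$ outside it. Then $\omega(\mathbf y)\ge\|\mathbf y\|$ and $\nabla\omega(\mathbf y)=\mathbf y/\max\{1,\|\mathbf y\|\}$. Given hidden directions $\mathbf v_1,\dots,\mathbf v_N\in\mathbb R^m$, define

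$$u_i(\mathbf x):=5\langle\mathbf v_i,\mathbf y_{\nu(i)}\rangle-4\omega(\mathbf y_{\nu(i)}),$$

$$Q_i:=Si+\sigma(u_i+11)+\sum_{k>i:\ i\in I_k}\sigma(u_k),\qquad Q_{N+1}:=S(N+1),$$

$$\ell(\mathbf x):=\sum_{j=0}^{J-1}\eta_j\,\omega(\mathbf y_j),\qquad\eta_j:=4\gamma(J-j).$$

The unmasked function is $\ell-\min_iQ_i$. The term $\sigma(u_i+11)$ exposes $\mathbf v_i$ when $Q_i$ is minimal. The sum lets a direction of higher level stand in for earlier ones, after which $\ell$ clears their registers.

Call $i$ *near-minimal* at $\mathbf x$ if $Q_i(\mathbf x)\le\min_kQ_k(\mathbf x)+1$.

**Lemma 4.** *Suppose $|\langle\mathbf v_i,\mathbf v_k\rangle-1_{i=k}|\le\tau$ for all $i,k$. At most $5J$ indices are near-minimal at any $\mathbf x$. If $u_N(\mathbf x)<11$, every convex combination of the vectors $\nabla(\ell-Q_i)(\mathbf x)$ over near-minimal $i$ has norm at least $\gamma$.*

The proof is in Appendix B.1.

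### 4.2 Masking a direction

Divide $[K]$ into $B$ consecutive blocks of size $D$, and let $r_k=c(1+b/B)$ for $k$ in block $b$. For $\mathbf z\in\mathbb R^K$, put $E_k=[z_k-r_k,z_k+r_k]$ and

$$\operatorname{Play}(\mathbf z):=\Pi_{E_K}\circ\cdots\circ\Pi_{E_1}(+\infty).$$

This map is 1-Lipschitz in the maximum norm. Adding $s$ to every $z_k$ adds $s$ to its value.

Successive projections onto intervals with a common point equal the projection onto their intersection. Set $E_0=\{+\infty\}$, and let $l$ be the largest index with $\bigcap_{k\ge l}E_k=\emptyset$. Then $\operatorname{Play}(\mathbf z)$ is the endpoint of $\bigcap_{k>l}E_k$ that faces $E_l$. It equals $z_k+r_k$ if $E_l$ lies above, and $z_k-r_k$ if $E_l$ lies below, for some least $k>l$. We call $(l,k,\pm)$ the *label* of $\mathbf z$.

Writing $A=z_k+r_k$, the label is $(l,k,+)$ if and only if

$$E_l\text{ lies strictly above }A,\qquad A\in E_{k'}\ \ (k'>l),\qquad A<z_{k'}+r_{k'}\ \ (l<k'<k).\tag{3}$$

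The other sign is symmetric. Given $A$, each of these conditions confines a single coordinate to an interval.

Draw $\mathbf v,\mathbf g_1,\dots,\mathbf g_K$ independently from $\mathcal N(0,I_m/m)$. Let $\mathbf a_k=\theta\mathbf v+\mathbf g_k$, and define

$$P(\mathbf y):=\operatorname{Play}\big((\langle\mathbf g_k,\mathbf y\rangle)_k\big),\qquad A(\mathbf y):=\operatorname{Play}\big((\langle\mathbf a_k,\mathbf y\rangle)_k\big)=\theta\langle\mathbf v,\mathbf y\rangle+P(\mathbf y).$$

In the *masking game*, a player adaptively submits vectors with $\|\mathbf y\|\le8$ and receives $A(\mathbf y)$. A vector *hits* $\mathbf v$ if $\langle\mathbf v,\mathbf y\rangle>\|\mathbf y\|/2$. It *escapes* if $|P(\mathbf y)|>3c$. It *wins* if it does either.

**Lemma 5.** *Let $t=\lfloor c_1m/(\theta^2\ln4K)\rfloor$ for a small absolute constant $c_1>0$. Any player wins within $t$ queries with probability at most $1/2$.*

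The proof is in Appendix B.2.

### 4.3 The hard function

Take $N$ independent copies $(\mathbf v_i,\mathbf g_{i,1},\dots,\mathbf g_{i,K})$ of this construction, with functions $P_i$ and $A_i$. Let

$$s_i(\mathbf x):=\frac5\theta\,\Pi_{[-3c,3c]}\big(P_i(\mathbf y_{\nu(i)})\big),\qquad\text{so that }|s_i|\le15\alpha\le1 .$$

Obtain $\tilde Q_i$ from $Q_i$ by replacing $\sigma(u_i+11)$ with $\sigma(u_i+s_i+11)$, and let $\tilde Q_{N+1}=Q_{N+1}$. Define

$$F:=\ell-\min_{i\le N+1}\tilde Q_i .$$

Call the instance *incoherent* if the Gram matrix of all the $\mathbf v_i$ and $\mathbf g_{i,k}$ is entrywise within $\tau$ of the identity. By Bernstein's inequality, this fails with probability at most $O(N^2K^2)e^{-\Omega(m\tau^2)}\le0.01$.

**Lemma 6.** *On an incoherent instance, $F$ is $(21J/\theta)$-Lipschitz and $F(\mathbf 0)-\inf F\le50JN$. If the register $\mathbf y_{\nu(N)}$ of $\mathbf x$ does not hit $\mathbf v_N$, every vector in $\partial_\alpha F(\mathbf x)$ has norm at least $\gamma/2$.*

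The proof is in Appendix B.3.

*Proof of Theorem 2.* **Hardness of $F$.** Say that $\mathbf x$ hits $\mathbf v_i$ if its register $\mathbf y_{\nu(i)}$ does. Fix the random seed of an algorithm, append its output as a last query, and suppose there are at most $Nt/8$ queries in all. We show that the output hits $\mathbf v_N$ with probability at most $0.6$.

Run the algorithm against a simulator with a counter $i$, initially 1. On a query $\mathbf x$, the simulator projects $\mathbf y_{\nu(i)}$ onto the ball of radius 8 and tests whether the result wins game $i$. If it does, the simulator increments $i$ and repeats the test. If $i=N+1$, it returns $F(\mathbf x)$. Otherwise it evaluates the formula for $F(\mathbf x)$ with three changes:

- It omits $\tilde Q_k$ for $k>i$.
- It omits the terms $\sigma(u_k)$ for $k\ge i$.
- With $\mathbf y=\mathbf y_{\nu(i)}$, it replaces $\sigma(u_i+s_i+11)$ by $0$ if $\|\mathbf y\|>8$, and by $\sigma(5A_i(\mathbf y)/\theta-4\omega(\mathbf y)+11)$ otherwise.

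These answers depend on copy $i$ only through $A_i$, and they do not depend on later copies.

Call a query a *skip* if it hits some $\mathbf v_k$ with $k$ larger than the counter at the time it is issued. Until the counter reaches $k$, the run is a function of copies $1,\dots,k-1$. A fixed vector hits $\mathbf v_k$ with probability at most $e^{-m/8}$. So a skip occurs with probability at most $N^2te^{-m/8}\le0.01$.

Without skips, every answer equals $F(\mathbf x)$. Indeed, for the updated counter $i$ we have $u_k\le-\frac32\omega(\mathbf y_{\nu(k)})$ for all $k\ge i$. The omitted terms $\sigma(u_k)$ therefore vanish, and $\tilde Q_i\le Si+12<\tilde Q_k$ for $k>i$. If $\|\mathbf y\|>8$, then $u_i+s_i+11<0$. Otherwise $\mathbf y$ does not escape, so $u_i+s_i=5A_i(\mathbf y)/\theta-4\omega(\mathbf y)$.

Let $X$ count the games that are won within their first $t$ tests. Given the earlier copies, the vectors tested in game $i$ up to its first win are the queries of a player. Lemma 5 thus gives $\mathbb EX\le N/2$.

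If there is no skip and the output hits $\mathbf v_N$, then all $N$ games are won. Each game not counted by $X$ accounts for at least $t$ answers, so $X\ge7N/8$. By Markov's inequality, the output hits $\mathbf v_N$ with probability at most $4/7+0.01<0.6$.

**Rescaling.** Let

$$f(\mathbf x):=\frac{4\epsilon\delta}{\gamma\alpha}F\Big(\frac{\alpha\mathbf x}\delta\Big),\qquad\theta:=\frac{84J\epsilon}{\gamma G},$$

where $J$ is the largest integer with $2^{J-1}\cdot200J/(\gamma\alpha)\le\Delta/(\delta\epsilon)$. For large $C$ this $J$ exists, and

$$J\le\log_2\frac\Delta{\delta\epsilon},\qquad N=\Omega\Big(\frac\Delta{\delta\epsilon J^7}\Big),\qquad\theta=\Theta\Big(\frac{J^3\epsilon}G\Big).$$

The hypotheses give $\theta\le1$, condition (2), and $\ln4K=O(\log(G/\epsilon))$.

On incoherent instances, Lemma 6 shows that $f$ is a valid input to Problem 1, and that $\alpha\mathbf x/\delta$ hits $\mathbf v_N$ for every solution $\mathbf x$. A correct algorithm therefore produces a hit with probability at least $0.99\cdot2/3>0.6$. So it needs more than

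$$\frac{Nt}8-1=\Omega\Big(\frac\Delta{\delta\epsilon J^7}\cdot\frac nJ\cdot\frac{G^2}{J^6\epsilon^2\log(G/\epsilon)}\Big)$$

queries. □

## A Proof of Lemma 2

Dividing $f$ and $\epsilon$ by $G$, assume $G=1$. Condition on $\mathbf x=\mathbf x_s$, and let $\mathbf w$ be the direction of the shortest vector in $\partial_\delta f(\mathbf x)$. Then $\langle\mathbf g,\mathbf w\rangle\ge\epsilon$ for every $\mathbf g\in\partial_\delta f(\mathbf x)$.

Let $\mathbf g_t$ be the vector given by Lemma 1 in iteration $t$. It lies in $\partial_\delta f(\mathbf x)$, so $\epsilon\le\|\mathbf g_t\|\le1$. Put

$$\mathbf u_t=\mathbf g_t/\|\mathbf g_t\|,\qquad a_t=\langle\mathbf u_t,\mathbf v_t\rangle,\qquad b_t=\langle\mathbf u_t,\mathbf w\rangle .$$

**Each comparison gives the intended sign with probability at least $1-q$.** By Lemma 1 and Markov's inequality, each difference quotient has error above $q^6$ with probability at most $7nq^3\le q/2$. It remains to bound the probability that the relevant inner product is at most $q^6$ in absolute value.

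A uniform unit vector satisfies $\Pr[|z_1|\le s]\le s\sqrt n$. Hence $\Pr[|\langle\mathbf g_t,\mathbf z\rangle|\le q^6]\le q^6\sqrt n/\epsilon\le q/2$.

For $\mathbf e$, we have $\|\boldsymbol\xi\|\le q^{-3}$ except with probability $\sqrt nq^3\le q/4$. On this event, $|\langle\mathbf g_t,\mathbf e\rangle|\le q^6$ implies $|a_t+\epsilon\langle\mathbf u_t,\boldsymbol\xi\rangle|\le2q^3/\epsilon$. The Cauchy density is at most $1/\pi$, so this has probability at most $4q^3/(\pi\epsilon^2)\le q/4$.

**Regret.** It follows that, except with probability $2q$, the update $\mathbf d_t$ equals

$$\mathbf d_t^*:=1\{\langle\mathbf g_t,\mathbf e\rangle<0\}\,\operatorname{sign}(\langle\mathbf g_t,\mathbf z\rangle)\,\mathbf z .$$

Averaging over the independent vectors $\boldsymbol\xi$ and $\mathbf z$ gives $\mathbb E[\mathbf d_t^*\mid\mathbf g_t,\mathbf v_t]=\kappa\,\psi(a_t)\mathbf u_t$, where $\kappa=\mathbb E|z_1|\ge1/(2\sqrt n)$. Therefore

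$$\mathbb E\langle\mathbf d_t,\mathbf w-\mathbf v_t\rangle\ge\kappa\,\mathbb E[\psi(a_t)(b_t-a_t)]-8q .$$

On the other hand,

$$\|\mathbf v_{t+1}-\mathbf w\|^2\le\|\mathbf v_t-\mathbf w\|^2-\frac2{\sqrt T}\langle\mathbf d_t,\mathbf w-\mathbf v_t\rangle+\frac1T,$$

so $\sum_t\langle\mathbf d_t,\mathbf w-\mathbf v_t\rangle\le\sqrt T$. Combining the two bounds,

$$\frac1T\sum_t\mathbb E[\psi(a_t)(b_t-a_t)]\le2\sqrt n\,(T^{-1/2}+8q)\le\frac\epsilon{12}.$$

Lemma 3 with $h=\|\mathbf g_t\|$ now yields $\frac1T\sum_t\mathbb E\langle\mathbf g_t,\mathbf v_t\rangle\ge\epsilon/6$.

**Descent.** Since $\beta$ is uniform and $\mathbf g_t$ is unbiased for $\nabla f_0$,

$$f_0(\mathbf x)-f_0(\mathbf x-\delta\mathbf v_t/2)=\frac\delta2\,\mathbb E[\langle\mathbf g_t,\mathbf v_t\rangle\mid\mathbf v_t].$$

The candidates therefore decrease $f_0$ by at least $\delta\epsilon/12$ on average. As $|f-f_0|\le2\delta\eta^2\le\delta\epsilon/48$, they decrease $f$ by at least $\delta\epsilon/24$ on average. The best candidate does at least as well. □

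## B Proof Details of the Lower Bound

### B.1 Proof of Lemma 4

Since $5\tau\le\gamma$, we have $1-\gamma\le\|\nabla u_k\|\le10$. For distinct $k,l$ of the same level, $\|\mathbf v_k+\mathbf v_l\|\le8/5$, and hence

$$u_k+u_l\le0.\tag{4}$$

**Counting.** By (4), at most $J$ indices have $u_k>0$. Their intervals $I_k\setminus\{k\}$ cut $[N]$ into at most $2J+1$ runs, on each of which the sum in $Q_i$ is constant. If $u_i\le0$, then $\sigma(u_i+11)\in[0,11]$. Since $S\ge25$, each run contains at most one near-minimal $i$ with $u_i\le0$. Including $N+1$, the total is at most $(2J+1)+J+1\le5J$.

**Gradient bound.** Let $\lambda$ be a probability vector on the near-minimal indices. Suppose that $\mathbf p=\sum_i\lambda_i\nabla(\ell-Q_i)(\mathbf x)$ has norm less than $\gamma$. Its component in register $j$ is

$$\mathbf p_j=\eta_j\nabla\omega(\mathbf y_j)-\sum_{\nu(k)=j}\mu_k\nabla u_k,$$

where

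$$\mu_k:=\lambda_k\sigma'(u_k+11)+\lambda(I_k\setminus\{k\})\,\sigma'(u_k)\in[0,\lambda(I_k)].$$

Call $k$ *strong* if $u_k\ge11$. Then $\mu_k=\lambda(I_k)$, and by (4) all other $\mu_l$ of that level vanish. Thus $\|\mathbf p_{\nu(k)}\|<\gamma$ implies

$$\lambda(I_k)<\eta_{\nu(k)}+2\gamma\qquad\text{for strong }k.\tag{5}$$

Call $i$ *covered* if $i\in I_k$ for a strong $k$. The index $N$ is not covered, so there is a least uncovered index $i^*$. It satisfies $Q_{i^*}\le Si^*+22J$, so no larger index is near-minimal.

All smaller indices are covered, and each level has at most one strong index. By (5), their total weight is at most $\sum_j(\eta_j+2\gamma)\le6\gamma J^2=1/20$. Hence $\lambda_{i^*}\ge19/20$. Let $j=\nu(i^*)$.

*Case 1: $u_{i^*}\ge-10$.* Then $\mu_{i^*}\ge19/20$, and the other $\mu_k$ of level $j$ sum to at most $1/20$. So

$$\|\mathbf p_j\|\ge\tfrac{19}{20}(1-\gamma)-\tfrac{10}{20}-\tfrac1{20}>\gamma,$$

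a contradiction.

*Case 2: $u_{i^*}<-10$.* Then $\|\mathbf y_j\|>1$. For $\mathbf e=\mathbf y_j/\|\mathbf y_j\|$ and $k$ of level $j$, we have $\langle\nabla u_k,\mathbf e\rangle=u_k/\|\mathbf y_j\|\le1+\gamma$. Therefore

$$\gamma>\langle\mathbf p_j,\mathbf e\rangle\ge\eta_j-(1+\gamma)\sum_{\nu(k)=j,\ u_k>0}\mu_k .$$

By (4) the sum has at most one term. So some $k\ne i^*$ of level $j$ has $\lambda(I_k)>\eta_j-2\gamma>0$. If $k>i^*$, all of $I_k$ would lie above $i^*$ and have weight zero. Hence $k<i^*$, and so $k+2^j<i^*$.

The index $k+2^j$ is thus covered by a strong $l$. It is a multiple of $2^{j+1}$, so $\nu(l)>j$ and $I_l\supset I_k$. Now (5) gives $\lambda(I_k)<\eta_{\nu(l)}+2\gamma\le\eta_j-2\gamma$, a contradiction. □

### B.2 Proof of Lemma 5

We use one auxiliary fact.

**Lemma 7.** *Let $\mathbf Z$ be a standard Gaussian vector. Consider $H$ procedures, each making at most $T$ adaptive linear measurements of $\mathbf Z$. Let $\Pi_h$ project onto the span of the directions measured by procedure $h$. Then*

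$$\mathbb E\max_h\exp(\|\Pi_h\mathbf Z\|^2/4)\le H\,2^{T/2}.$$

*Proof.* Orthonormalize the directions of one procedure as they are chosen. Each new outcome is standard normal given the previous ones, and so contributes a factor $\mathbb Ee^{Z_1^2/4}=\sqrt2$. Sum over the procedures. □

We may assume that the player is deterministic.

**Escapes.** Condition on $\mathbf v$, so that the player in effect receives $P(\mathbf y)$. Divide time into $B$ phases of $t'=\lfloor c^2m/(512\ln4K)\rfloor$ queries. For small $c_1$ we have $Bt'\ge t$.

Consider a modified run in which phase $b$ is answered by Play truncated after block $b$. We claim that, with probability at least $3/4$, every query $\mathbf y$ of every phase $b$ satisfies

$$\sum_{k\text{ in block }b}\langle\mathbf g_k,\mathbf y\rangle^2\le c^2,\qquad|\langle\mathbf g_k,\mathbf y\rangle|\le\frac c{2B}\ \text{ for all }k\text{ in later blocks}.\tag{6}$$

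The query is independent of later blocks. So the second condition fails for a given query with probability at most $2Ke^{-c^2m/(512B^2)}$.

For the first condition, fix the earlier blocks. This fixes the run before phase $b$. Let $\mathbf Z$ collect the vectors $\sqrt m\,\mathbf g_k$ of block $b$. Each answer has the form $\langle\mathbf g_k,\mathbf y\rangle\pm r_k$. Once $k$ and the sign are specified, it takes at most one measurement of $\mathbf Z$.

A given query $\mathbf y$ is therefore produced by one of at most $(2K)^{t'}$ procedures with at most $t'$ measurements each. Append the $D$ measurements $\langle\mathbf g_k,\mathbf y\rangle$ of block $b$. The sum in (6) is then at most $64\max_h\|\Pi_h\mathbf Z\|^2/m$. By Lemma 7, it exceeds $c^2$ with probability at most

$$(4K)^{t'}2^De^{-c^2m/256}\le2^De^{-c^2m/512}.$$

A union bound over the at most $Bm$ queries, together with (2), proves the claim.

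Under (6), all intervals of block $b$ contain $0$, so the truncated value lies in each of them. One of them has its center within $c/\sqrt D=c/(2B)$ of $0$. The truncated value therefore has magnitude at most $c(1+b/B)+c/(2B)\le3c$. By the second condition in (6), it lies in every later interval, so it equals $P(\mathbf y)$. The modified run thus coincides with the real one, and no query escapes.

**Hits.** Let $\mathbf e_1,\dots,\mathbf e_t$ be the normalized queries, with $\mathbf e_s=\mathbf 0$ for a zero query. Let $\mathcal T$ consist of $\mathbf v$, all the answers, and the labels of the vectors $(\langle\mathbf a_k,\mathbf y\rangle)_k$ for all queries $\mathbf y$.

Fix $\mathbf v$ and a sequence of labels. Generate answers as those labels prescribe, each by one linear measurement of a single $\mathbf a_k$. Given these answers, the $\mathbf g_k$ are independent Gaussians on affine subspaces. By (3), the prescribed labels are the true ones exactly when each $\mathbf g_k$ lies in a convex set determined by $\mathbf v$ and the answers. Consequently, given $\mathcal T$, *the $\mathbf g_k$ are independent, and each is a Gaussian restricted to a convex subset of an affine subspace.*

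Put $\boldsymbol\Gamma=\sum_k\mathbf g_k$, $\boldsymbol\mu_k=\mathbb E[\mathbf g_k\mid\mathcal T]$ and $\boldsymbol\mu=\sum_k\boldsymbol\mu_k$. We bound the correlation of the queries with each term of

$$\mathbf v=(\mathbf v-\theta\boldsymbol\Gamma)+\theta(\boldsymbol\Gamma-\boldsymbol\mu)+\theta\boldsymbol\mu .$$

The first term is uncorrelated with every $\mathbf a_k$. By joint Gaussianity it is independent of the queries. Its covariance is $(1+\theta^2K)I/m$.

For the second term we use a consequence of the Brascamp–Lieb (1976) inequality. Under a standard Gaussian with any mean, restricted to a convex set, every unit linear functional has variance at most 1. Applied to exponential tilts, this shows that the centered functional is 1-subgaussian. Given $\mathcal T$, each $\langle\boldsymbol\Gamma-\boldsymbol\mu,\mathbf e_s\rangle$ is therefore subgaussian with variance proxy $K/m$.

For the third term, conditional independence gives $\mathbb E\langle\boldsymbol\mu_k,\boldsymbol\mu_l\rangle=\mathbb E\langle\mathbf g_k,\mathbf g_l\rangle=0$ for $k\ne l$. With $\mathbf Z=\sqrt m(\mathbf g_1,\dots,\mathbf g_K)$, it follows that

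$$m\,\mathbb E\|\boldsymbol\mu\|^2=\mathbb E\big\|\mathbb E[\mathbf Z\mid\mathcal T]\big\|^2\le\mathbb E\langle\mathbf Z,\mathbf n\rangle^2,$$

where $\mathbf n$ is the direction of $\mathbb E[\mathbf Z\mid\mathcal T]$. Given $\mathbf v$, each of the at most $(2K^2)^t$ label sequences defines a procedure with $t$ measurements. Append one measurement along the resulting $\mathbf n$. Lemma 7 and Jensen's inequality give $\mathbb E\langle\mathbf Z,\mathbf n\rangle^2=O(t\ln4K)$.

Adding the three terms,

$$\mathbb E\max_s|\langle\mathbf v,\mathbf e_s\rangle|=O\left(\sqrt{\frac{K\ln2t}m}+\theta\sqrt{\frac{t\ln4K}m}\right).$$

By (2), this is at most $1/8$ for small $c_1$. So a hit occurs with probability at most $1/4$. Together with the bound on escapes, this proves the lemma. □

### B.3 Proof of Lemma 6

The functions $\ell$, $Q_i$ and $s_i$ have Lipschitz constants at most $1$, $10J$ and $10/\theta$, respectively. Also $F(\mathbf 0)\le0$ and $F\ge-S(N+1)$. This gives the first two claims.

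Suppose $\mathbf x$ does not hit $\mathbf v_N$, so that $u_N(\mathbf x)\le0$. Let $\mathcal B$ be the ball of radius $2\alpha$ around $\mathbf x$. We find a unit vector $\mathbf d$ with $\langle\nabla F,\mathbf d\rangle\ge\gamma/2$ almost everywhere in $\mathcal B$. This suffices, because the Clarke subdifferential is the convex hull of limits of gradients taken outside any null set (Clarke, 1983, Theorem 2.5.1).

Let $\mathcal R$ be the set of indices that minimize $\tilde Q_i$ somewhere in $\mathcal B$. Since $|\tilde Q_i-Q_i|\le15\alpha$, they are near-minimal at every point within distance $9\sqrt J\alpha$ of $\mathbf x$. In particular $|\mathcal R|\le5J$ by Lemma 4.

**A nearby point almost orthogonal to the noise.** Regard $\mathbf g_{i,k}$ as a vector of $\mathbb R^n$ supported on register $\nu(i)$. Call it *used* at a point if there $|P_i|\le3c$ and the label of $P_i$ has middle entry $k$.

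For each $i\in\mathcal R$ with a vector used somewhere in $\mathcal B$, let $k_i$ be the least index of such a vector. Let $\mathbf x^{(i)}\in\mathcal B$ be a point where it is used. By (3), $|\langle\mathbf g_{i,k},\mathbf x^{(i)}\rangle|\le3c+r_k\le5c$ for all $k\ge k_i$.

Let $\mathbf x'$ be the point closest to $\mathbf x$ with $\langle\mathbf g_{i,k},\mathbf x'\rangle=\langle\mathbf g_{i,k},\mathbf x^{(i)}\rangle$ for all these $i$ and all $k$. The system involves at most $5JK$ vectors, so its Gram matrix has eigenvalues in $[1/2,2]$. Hence it is solvable, and

$$\|\mathbf x'-\mathbf x\|^2\le2\sum_i2\|\mathbf x^{(i)}-\mathbf x\|^2\le80J\alpha^2 .$$

By construction,

$$|\langle\mathbf g_{i,k},\mathbf x'\rangle|\le5c\qquad\text{whenever }i\in\mathcal R\text{ and }\mathbf g_{i,k}\text{ is used somewhere in }\mathcal B.\tag{7}$$

**The direction.** Let $\mathbf p$ be the shortest vector in the convex hull of $\{\nabla(\ell-Q_i)(\mathbf x'):i\in\mathcal R\}$. As $u_N(\mathbf x')<11$, Lemma 4 gives $\|\mathbf p\|\ge\gamma$. Put $\mathbf d=\mathbf p/\|\mathbf p\|$. Then

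$$\langle\nabla(\ell-Q_i)(\mathbf x'),\mathbf d\rangle\ge\gamma\qquad\text{for all }i\in\mathcal R.$$

In register $j$, each $\nabla(\ell-Q_i)(\mathbf x')$ has the form $(\eta_j+4\mu)\nabla\omega(\mathbf y_j')-5\mu\mathbf v_l$ with $\mu\in[0,1]$. So every $\mathbf g_{i,k}$ in (7) satisfies $|\langle\mathbf g_{i,k},\mathbf p\rangle|\le25c+5\tau\le30c$, and hence $|\langle\mathbf g_{i,k},\mathbf d\rangle|\le30c/\gamma$.

The minimizing index, its label and the clipping divide $\mathcal B$ into finitely many measurable sets. On each of them $F$ agrees with a $C^1$ function. Thus, almost everywhere in $\mathcal B$,

$$\nabla F=\nabla(\ell-Q_i)-\big[\sigma'(u_i+s_i+11)-\sigma'(u_i+11)\big]\nabla u_i-\sigma'(u_i+s_i+11)\nabla s_i$$

for some $i\in\mathcal R$, where $\nabla s_i$ is either $\mathbf 0$ or $5\mathbf g_{i,k}/\theta$ for a used vector.

The first term is an $O(J)$-Lipschitz vector field, so it differs from its value at $\mathbf x'$ by $O(J^{3/2}\alpha)$. The second has norm at most $150\alpha$. The inner product of the third with $\mathbf d$ has magnitude at most $150\alpha/\gamma$. Since $\alpha=c_0\gamma^2$,

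$$\langle\nabla F,\mathbf d\rangle\ge\gamma-O(J^{3/2}\alpha)-150\alpha-150\alpha/\gamma\ge\gamma/2$$

for sufficiently small $c_0$. □
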